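# The Price of Safety in Online Oblivious Routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online oblivious routing, each day's routing is fixed before that day's demands are known, and the day costs the ratio of its congestion to the optimum. Bansal, Blum, Chawla and Meyerson showed how to match the best static routing in hindsight. They also showed how to cap the cost of every day, but their algorithm then competes only with static routings that obey the cap. We ask how much the cap can cost.

The answer depends on the number $q$ of different demand vectors that occur. For undirected networks on $n$ vertices and a cap of $n^\delta$, with $0<\delta<1$ fixed, the worst-case loss is $\Theta(1+q/\log n)$ for all $q\le(\log n)^{10/9}$. In particular, the loss is bounded if and only if $q=O(\log n)$. The lower bound holds even for a cap of $n^{1-o(1)}$. When $q=o(\log n)$, a cap of $n^{1/k+o(1)}$ costs a factor of at most $2k-1+\epsilon$, and this trade-off is optimal under Erdős's girth conjecture.

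**Keywords:** Oblivious Routing, Online Algorithms, Congestion, Consistency and Robustness, Girth

## 1. INTRODUCTION

An oblivious routing fixes a unit flow for every pair of vertices without seeing the demands. Every undirected network has one whose congestion is within $O(\log n)$ of the optimum for all demands [15]. Real traffic is repetitive, however, and a routing tuned to it may do much better on the demands that actually occur.

Bansal, Blum, Chawla and Meyerson [4] captured this with a repeated game. Their algorithm revises the routing daily, and its average competitive ratio approaches that of the best static routing for the observed sequence. Any single day can still be very expensive. They therefore proposed running the algorithm inside the set of routings whose worst-case ratio is below a cap $\alpha$, which they took to be twice the minimax value. We call such routings *$\alpha$-safe*. As they point out, the benchmark then changes to the best *safe* static routing.

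We ask how far apart the two benchmarks can be, and call their worst-case ratio the *price of safety*. Averaging the tuned routing with a minimax routing does not settle the question. The tuned routing may have a polynomially large worst-case ratio, and the average retains half of it.

We show that the price is governed by the variety of the traffic. If the sequence contains $O(\log n)$ different demand vectors, then even the cap $n^{0.01}$ costs only a constant factor. Beyond that point the price grows linearly with the number of vectors, up to at least a fixed power of $\log n$, and relaxing the cap to $n^{0.99}$ does not help. In our hard instances a single routing is exactly optimal on every day, so the whole loss is due to the cap.

The upper bound combines Räcke's duality argument with the distance labels of Thorup and Zwick. It handles $q$ demand vectors by dividing the commodities into $2^{O(q)}$ classes, which is affordable when $q$ is a small multiple of $\log n$. The main work is to show that this limit is real. We build a network in which each optimal path is described by a codeword of $O(\log n)$ bits. Safety forces the flow to avoid the paths with that codeword, and every alternative is either long or overloaded on many days.

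### 1.1 Related Work

Räcke proved the first polylogarithmic bound for oblivious routing in general undirected networks [14], and later the optimal $O(\log n)$ bound [15]. Goranci et al. [8] recently attained the same bound with a single electrical routing. Azar et al. [3] and Applegate and Cohen [2] compute minimax routings by linear programming. Räcke's theorem implies that the price of safety is $O(\log n)$. We know of no earlier improvement on this for general networks, and of no earlier lower bound.

Apart from [4], the closest work is the COPE system of Wang et al. [17]. It optimizes a routing for a set of predicted traffic matrices subject to a worst-case "penalty envelope", and evaluates the resulting loss experimentally. Zhang et al. [18] trade average against worst-case performance within a given set of matrices. In the language of algorithms with predictions [12], we study consistency versus robustness for a prediction consisting of $q$ matrices. Hop-constrained oblivious routing [7] also balances two objectives, congestion and dilation, but it loses polylogarithmic factors.

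The trade-off between $2k-1$ and $n^{1/k}$ is familiar from spanners [1] and distance oracles [16]. Our one-demand lower bound uses a graph of high girth with a unit demand on each edge, as Goyal, Olver and Shepherd [9] do for tree routings. Our main lower bound averages over a family of demands, as is usual in this area (see [11]). Its other standard ingredients are concatenated codes, voltage covers [10], and Margulis's construction of large girth [13].

Section 2 states the results and Section 3 reviews two tools for finite metrics. Sections 4 and 5 prove the upper and lower bounds. Section 6 returns to the online game, and Section 7 lists what remains open.

## 2. FRAMEWORK AND NOTATION

A **network** is a connected undirected graph $G=(V,E)$ on $n$ vertices with capacities $c\in\mathbb R_{>0}^E$. A **routing** $r$ gives, for each ordered pair $(i,j)$ of distinct vertices, a probability distribution on simple $i$–$j$ paths. We write $r_{ij}(e)$ for the probability that the path uses $e$. Inequalities between vectors are coordinatewise, and $\log$ has base 2.

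A **demand** $d$ assigns a nonnegative number to each pair. Its **load** under $r$ is
$$f_{d,r}(e)=\sum_{i,j}d(i,j)\,r_{ij}(e),$$
and its **congestion** is $\mathcal C_d(r)=\max_e f_{d,r}(e)/c(e)$. Let $\mathrm{OPT}(d)=\min_r\mathcal C_d(r)$. For $d\ne0$, the **cost** of $r$ is $\mathrm{COST}_d(r)=\mathcal C_d(r)/\mathrm{OPT}(d)$.

A routing is **$\alpha$-safe** if its cost is at most $\alpha$ on every nonzero demand. A demand is **routable** if $\mathrm{OPT}(d)\le1$. A vector $u\in\mathbb R^E$ **bounds** $r$ if $f_{d,r}\le u$ for every routable $d$. Thus $r$ is $\alpha$-safe exactly when $\alpha c$ bounds $r$.

The **price of safety** is
$$\Pi(n,\alpha,q)=\sup\ \frac{\min_{r\ \alpha\text{-safe}}\sum_t\mathrm{COST}_{d^t}(r)}{\min_{r}\sum_t\mathrm{COST}_{d^t}(r)} .$$
The supremum is over $n$-vertex networks and finite sequences $d^1,d^2,\dots$ of nonzero demands taking at most $q$ distinct values. Clearly $\Pi\ge1$, and $\Pi$ is nondecreasing in $q$. Throughout, $n$ is sufficiently large.

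Our main result is the following.

**THEOREM 1.** *Fix $0<\delta<1$. For $1\le q\le(\log n)^{10/9}$,*
$$\Pi(n,n^\delta,q)=\Theta\Big(1+\frac q{\log n}\Big),$$
*with constants depending only on $\delta$. The upper bound holds for every $q$. The lower bound holds for simple graphs with unit capacities, even with a cap of $n^{1-o(1)}$.*

Below the threshold we also determine the dependence on the cap.

**THEOREM 2.**

*(a) If $\log^4n\le\alpha\le n$ and $q=O(\log\alpha)$, then $\Pi(n,\alpha,q)=\Theta(\log n/\log\alpha)$.*

*(b) Fix an integer $k\ge2$ and $\delta\in(\frac1k,\frac1{k-1})$, and let $q=o(\log n)$. Then $\Pi(n,n^\delta,q)\le2k-1+o(1)$. Equality holds if there are $n$-vertex graphs with $\Omega(n^{1+1/(k-1)})$ edges and girth at least $2k$.*

The graphs in (b) are known to exist for $k=2,3,4,6$, and Erdős's girth conjecture asserts that they exist for all $k$ (see [16]). For example, with $o(\log n)$ demand vectors the price of the cap $n^{0.4}$ tends to exactly $5$.

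## 3. HIERARCHICAL PARTITIONS AND DISTANCE LABELS

We use two published results about an $n$-point metric $\mathrm{dist}$.

**THEOREM 3 (Fakcharoenphol, Rao and Talwar [6]).** *There is a random sequence of partitions $(\mathcal P_h)_{h\in\mathbb Z}$, each refining the next, such that every cluster of $\mathcal P_h$ has diameter at most $2^h$ and, for all $x,y$,*
$$\mathbb E\sum_{h:\ \mathcal P_h\text{ separates }x,y}2^h\le O(\log n)\,\mathrm{dist}(x,y).$$

**THEOREM 4 (Thorup and Zwick [16]).** *For every integer $k\ge1$ there are random sets of points $B(x)$, with $\mathbb E|B(x)|=O(kn^{1/k})$, such that every two points $x,y$ always have some $w\in B(x)\cap B(y)$ with*
$$\mathrm{dist}(x,w)+\mathrm{dist}(w,y)\le(2k-1)\,\mathrm{dist}(x,y).$$

Here $B(x)$ is the bunch of $x$ together with its $k$ pivots.

## 4. SAFE ROUTINGS FOR FEW DEMANDS

Fix an integer $k\ge1$ and $0<\epsilon\le1$. Put
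$$\beta=(1+\epsilon)(2k-1),\qquad \Lambda=C\epsilon^{-1}k^2n^{1/k}\log n,$$
where $C$ is a large absolute constant. We first find short paths whose worst-case loads are small on average.

**LEMMA 5.** *For all edge lengths $\ell>0$ there are a routing $r$ and a vector $u$ bounding $r$ such that $\ell\cdot u\le\Lambda\,(\ell\cdot c)$, and $r$ sends each pair $(i,j)$ along a path of length at most $\beta\,\mathrm{dist}_\ell(i,j)$.*

**Proof:** Apply Theorem 3 to $\mathrm{dist}_\ell$. Write $c(\partial S)$ for the total capacity of the edges leaving $S$, and fix an outcome with
$$\sum_h\sum_{S\in\mathcal P_h}2^h\,c(\partial S)\le O(\log n)\,(\ell\cdot c).\tag{1}$$
Choose a center in every cluster, and draw the sets of Theorem 4. A cluster $S\in\mathcal P_h$ with center $x$ *owns* the following shortest paths:

- one from $x$ to the center of the parent of $S$;
- one from $x$ to each $w\in B(x)$ within distance $28k2^h/\epsilon$ of $x$.

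Consider a pair $(i,j)$ at distance $D$, and choose $h$ with $2^h\le\epsilon D/6<2^{h+1}$. Let $x$ and $y$ be the centers of the level-$h$ clusters of $i$ and $j$, and let $w$ be the point given for $x,y$ by Theorem 4. Walk from $i$ through the centers of its successive clusters to $x$. Continue to $w$, then to $y$, and descend in the same way to $j$.

The ascent and descent each have length at most $2^{h+1}$, and $\mathrm{dist}_\ell(x,y)\le D+2^{h+1}$. The walk therefore has length at most
$$2^{h+2}+(2k-1)(D+2^{h+1})\le(2k-1)(D+6\cdot2^h)\le\beta D.$$
Also $(2k-1)(D+2^{h+1})\le28k2^h/\epsilon$, so the clusters of $x$ and $y$ own their paths to $w$. Thus the walk consists of owned paths, each used once, and each owner contains exactly one of $i,j$. Delete loops to obtain the path of $r$.

A routable demand puts total weight at most $c(\partial S)$ on the pairs separated by $S$. Hence $r$ is bounded by
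$$u=\sum_h\sum_{S\in\mathcal P_h}c(\partial S)\sum_{P\text{ owned by }S}\mathbf 1_P .$$
The paths owned by a level-$h$ cluster have expected total length $O(k^2n^{1/k}2^h/\epsilon)$. By (1), some outcome has $\ell\cdot u\le\Lambda(\ell\cdot c)$. ■

As in [15], duality turns averages into bounds on every edge. We use two length functions, one for the given demand and one for safety.

**LEMMA 6.** *Suppose some routing gives the demand $d$ a load $f\le c$, and let $\eta>0$. There is a $\Lambda(1+1/\eta)$-safe routing $r$ with $f_{d,r}\le\beta(f+\eta c)$.*

**Proof:** Put $\alpha=\Lambda(1+1/\eta)$. Let $\mathcal K$ be the set of pairs $(x,u)$ for which some routing $r$ satisfies $f_{d,r}\le x$ and is bounded by $u$. This set is closed, convex and upward closed, and it lies in the nonnegative orthant.

Suppose $(\beta(f+\eta c),\alpha c)\notin\mathcal K$. Strict separation gives $\ell_0,\ell_1\ge0$ with
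$$\inf_{(x,u)\in\mathcal K}(\ell_0\cdot x+\ell_1\cdot u)>\beta\,\ell_0\cdot(f+\eta c)+\alpha\,\ell_1\cdot c.\tag{2}$$
After a small increase we may assume $\ell_0,\ell_1>0$.

Apply Lemma 5 to $\ell=\ell_0+\mu\ell_1$, where $\mu=\Lambda/(\beta\eta)$. Since $f$ is the load of a routing of $d$, we have $\sum d(i,j)\,\mathrm{dist}_\ell(i,j)\le\ell\cdot f$. The resulting $r$ and $u$ therefore satisfy
$$\ell_0\cdot f_{d,r}\le\beta\,\ell\cdot f\le\beta\,\ell_0\cdot f+(\Lambda/\eta)\,\ell_1\cdot c,$$
$$\ell_1\cdot u\le(\ell\cdot u)/\mu\le\beta\eta\,\ell_0\cdot c+\Lambda\,\ell_1\cdot c.$$
Adding these contradicts (2). ■

**THEOREM 7.** *For every routing $r^*$ and nonzero demands $d_1,\dots,d_q$, there is a routing $r$ that is $(2/\epsilon)^{O(q)}k^2n^{1/k}\log n$-safe and satisfies*
$$\mathcal C_{d_t}(r)\le(1+\epsilon)(2k-1)\,\mathcal C_{d_t}(r^*)\qquad(t=1,\dots,q).$$

**Proof:** Scale the demands so that $\mathcal C_{d_t}(r^*)=1$. The demand $\bar d=(\epsilon/q)\sum_td_t$ has load at most $\epsilon c$ under $r^*$.

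Give each pair $(i,j)$ the *signature* $\tau=(\lfloor d_t(i,j)/\bar d(i,j)\rfloor)_{t\le q}$, with $\tau=0$ if $\bar d(i,j)=0$. A signature consists of $q$ nonnegative integers with sum at most $q/\epsilon$. The number $J$ of signatures thus satisfies
$$J\le\binom{q+\lfloor q/\epsilon\rfloor}{q}\le(6/\epsilon)^q.$$
Let $d^\tau$ be the restriction of $\bar d$ to the pairs of signature $\tau$, and let $f^\tau\le c$ be its load under $r^*$. Then
$$d_t\le\sum_\tau(\tau_t+1)\,d^\tau\le d_t+\bar d.\tag{3}$$

Apply Lemma 6 to each $d^\tau$ with $\eta=\epsilon^2/(2qJ)$. Let $r$ send each pair according to the routing obtained for its signature. A restriction of a routable demand is routable, so $r$ is $J\Lambda(1+1/\eta)$-safe. By (3) and $\tau_t+1\le2q/\epsilon$,
$$f_{d_t,r}\le\beta\sum_\tau(\tau_t+1)(f^\tau+\eta c)\le\beta\Big(1+\epsilon+\frac{2qJ\eta}\epsilon\Big)c=\beta(1+2\epsilon)\,c.$$
Replacing $\epsilon$ by $\epsilon/5$ throughout gives the theorem. ■

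**COROLLARY 8.** *For $\log^4n\le\alpha\le n$ and every $q$,*
$$\Pi(n,\alpha,q)=O\Big(\frac{\log n}{\log\alpha}\Big(1+\frac q{\log\alpha}\Big)\Big).$$

**Proof:** Let $r^*$ be the best static routing, and scale the $q$ demands to have congestion 1 under $r^*$. Put $q'=\lfloor c_0\log\alpha\rfloor$ for a small absolute constant $c_0>0$. Split the demands into at most $q'$ groups of size at most $\lceil q/q'\rceil$. The sum of each group has congestion at most $\lceil q/q'\rceil$ under $r^*$.

Apply Theorem 7 to these sums, with $\epsilon=1$ and $k=\lceil10\log n/\log\alpha\rceil$. The routing is $\alpha$-safe because $2^{O(q')}\le\alpha^{0.1}$, $n^{1/k}\le\alpha^{0.1}$ and $k^2\log n\le\alpha^{0.75}$. Each demand is dominated by the sum of its group, so its congestion is at most $4k\lceil q/q'\rceil$. ■

## 5. LOWER BOUNDS

### 5.1 One Demand

**LEMMA 9.** *Let $\Delta>\alpha$ be an integer. Suppose some graph on at most $n$ vertices has girth at least $g$ and at least $\Delta$ times as many edges as vertices. Then $\Pi(n,\alpha,1)\ge(1-\alpha/\Delta)(g-1)$.*

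**Proof:** Take a minimal vertex set $U$ with $|U|\ge2$ that spans at least $\Delta(|U|-1)$ edges. The induced graph $H$ is $\Delta$-edge-connected, since by minimality the two sides of any cut together span at most $\Delta(|U|-2)$ edges. Pad $H$ to $n$ vertices with pendant edges, and use unit capacities.

A demand of $\Delta$ between the ends of an edge $e$ of $H$ is routable. So an $\alpha$-safe routing sends at most an $\alpha/\Delta$ fraction of that pair's flow along $e$. The rest travels at least $g-1$ edges of $H$.

Now put one unit of demand between the ends of every edge of $H$. This demand is routable, but the safe routing gives the edges of $H$ an average load of at least $(1-\alpha/\Delta)(g-1)$. ■

**Proof of Theorem 2:** The upper bound in (a) is Corollary 8. For the lower bound we use the theorem of Erdős and Sachs [5]: for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ on at most $D^g$ vertices. Apply Lemma 9 with $\Delta=\lceil2\alpha\rceil$, $D=2\Delta$ and $g=\lfloor\log n/\log D\rfloor$. If $g<3$, the bound $\Pi\ge1$ suffices.

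For (b), fix any $\epsilon\in(0,1]$. The routing of Theorem 7 is $n^{1/k+o(1)}$-safe, and hence $n^\delta$-safe. For the matching bound, apply Lemma 9 with $g=2k$ and $\Delta=\Omega(n^{1/(k-1)})$. ■

### 5.2 Many Demands

**THEOREM 10.** *Let $p$ be an integer with $2\le p\le(\log n)^{1/9}$. There are a simple $n$-vertex network with unit capacities and a list of at most $32p\log n$ demands such that:*

1. *one routing has cost exactly 1 on every demand in the list;*
2. *every $n\,2^{-2(\log n)^{0.96}}$-safe routing has average cost at least $p/480$ on the list.*

The optimal routing will follow designated paths called *tracks*. Each track has a codeword and a name. Safety forces much of a track's flow to avoid its codeword (Lemma 13). A short path that does so must follow tracks with the same name and other codewords (Lemma 14). The demands are chosen to overload the edges on which this happens.

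An *$h$-fold cover* of a multigraph replaces each vertex by $h$ copies, and each edge by a perfect matching between the copies of its ends. A simple path lifts to $h$ disjoint paths. A simple path in the cover projects to a *non-backtracking* walk, one that never uses the same edge twice in a row.

Set
$$a=\lceil p\sqrt{\log n}\,\rceil,\qquad s=8a,\qquad K=\Big\lfloor\frac{\log n-(\log n)^{0.96}}a\Big\rfloor,$$
$$N=2^{aK},\qquad L=pK,\qquad m=\lceil3p\ln(16pK^2)\rceil.$$
We need four standard objects, which are constructed in the appendix.

**LEMMA 11.**

*(i) There is a set of $N$ binary $s\times2K$ matrices, called codewords, with the following property. Any two agree in fewer than $K$ columns, and differ in at least $s/4$ entries of every other column.*

*(ii) There are functions $\sigma_{w,\theta}:[m]\to\mathbb Z_p$, for $(w,\theta)\in[2K]\times\{0,1\}$, such that the difference of any two with distinct indices takes each value at most $2m/p$ times.*

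*(iii) There is an integer $h\le m^{O(mL)}$ such that every loopless multigraph of maximum degree at most $m+1$ has an $h$-fold cover of girth greater than $(m+2)L$.*

*(iv) For every $\nu$ there are $\nu$ vectors in $\{\pm1\}^D$, where $D=\lceil4p^2\ln(2\nu)\rceil$, whose pairwise inner products are at most $D/p$ in absolute value.*

**Labels and types.** A *label* is a tuple
$$(i,w,\theta,\xi)\in[s]\times[2K]\times\{0,1\}\times\mathbb Z_p .$$
There are $4psK=4sL\le32p\log n$ labels, and there will be one demand for each. A *type* is a pair $(j,u)\in[m]\times\mathbb Z_p^s$.

- The label $(i,w,\theta,\xi)$ is *native* to the codeword $b$ if $\theta=b_{iw}$.
- The type $(j,u)$ *matches* this label if $u_i=\xi+\sigma_{w,\theta}(j)$.

**The gadget of a codeword $b$.** For each layer $t\in[L]$, let $w(t)\in[2K]$ be congruent to $t$ modulo $2K$. For each $t\in[L]$ and $y\in\mathbb Z_p^s$, create an edge called a *link*, with its own tail and head. It *bears* the $s$ native labels
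$$(i,\ w(t),\ b_{i,w(t)},\ y_i),\qquad i\in[s].$$

For each type, every layer has exactly one link all of whose labels the type matches. Join these $L$ links, head to tail, by $L-1$ new edges called *wires*. The resulting path is the *track* of the type. Each wire lies on one track, and each link lies on $m$ tracks, one for each $j\in[m]$.

Now replace this multigraph by its cover from Lemma 11(iii), with layers and labels inherited. The result is the *gadget* of $b$. The track of type $(j,u)$ lifts to $h$ tracks, which we *name* $(j,u,g)$ for $g\in[h]$. Every gadget therefore has exactly one track with each of the same $\nu=mp^sh$ names. Assign to each name $v$ a vector $z_v$ from Lemma 11(iv).

**The network.** The network is built in three steps.

1. Take the disjoint union of the $N$ gadgets. Join a *source hub* to the tail of every link in layer 1, and a *sink hub* to the head of every link in layer $L$. Call the new edges *gates*, and extend every track by its two gates.

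2. Let $X=(\mathbb Z_M^D)^m$, where $M=(p+1)L$. Replace every vertex, including the hubs, by one copy for each *position* $x\in X$. Wires and gates join copies with the same position. A link joins its tail at position $x$ to its head at position $x+(z_{v_1},\dots,z_{v_m})$, where $v_j$ is the name of its track with first index $j$. Tracks lift to tracks and keep their codewords, types and names. Each source hub now starts $N\nu$ tracks, and each sink hub ends $N\nu$ tracks.

3. Attach $N\nu$ leaves to each hub, numbered modulo $N\nu$. Join the connected components by bridges. Add a new pendant edge $e_0$, and pad to $n$ vertices with further pendant edges.

No simple path between the two hubs of a track uses an edge added in step 3. Let $Z=|X|N\nu/m$ be the number of links in each layer, so that there are $mZ$ tracks.

We check that the construction fits in $n$ vertices. We have $L\le\sqrt{\log n}$ and $m=O(p\log\log n)$. Hence
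$$\log\nu\le p\sqrt{\log n}\,(\log\log n)^{O(1)},\qquad\log|X|=mD\log M\le p^4\sqrt{\log n}\,(\log\log n)^{O(1)}.$$
Since $p^4\sqrt{\log n}\le(\log n)^{17/18}$, it follows that $8L|X|^2\nu\le2^{(\log n)^{0.95}}$. Also $\log N$ lies between $\log n-(\log n)^{0.96}-a$ and $\log n-(\log n)^{0.96}$. So before padding there are at most $5L|X|N\nu\le n$ vertices, and
$$\alpha_0:=\frac N{8|X|^2\nu}\ \ge\ n\,2^{-2(\log n)^{0.96}}.\tag{4}$$

**The demands.** Number the tracks leaving each source hub modulo $N\nu$. Track number $\iota$ is assigned the $N\nu$ pairs
$$(\text{leaf }i\text{ of its source hub},\ \text{leaf }i+\iota\text{ of its sink hub}).$$
Different tracks receive disjoint sets of pairs. To *give volume* to a track means to divide that much demand equally among its pairs.

For each label $\lambda$, the demand $d_\lambda$ has three parts:

- volume $1/m$ for every track;
- an additional volume $p/m$ for every track whose type matches $\lambda$ and to whose codeword $\lambda$ is not native;
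- three units between the ends of $e_0$.

Let $r^*$ send each assigned pair along its track, and route all other pairs arbitrarily.

**LEMMA 12.** *For every label $\lambda$, $\ \mathcal C_{d_\lambda}(r^*)=\mathrm{OPT}(d_\lambda)=3$.*

**Proof:** The edge $e_0$ has load 3 under every routing. Under $r^*$, wires and leaf edges have load at most $(p+1)/m\le1$, and each gate has the same load as its link.

Let $\lambda=(i,w,\theta,\xi)$, and consider a link with codeword $b$. If $\lambda$ is native to $b$, the link has load 1. Otherwise the link's $i$-th label $(i,w',\theta',\xi')$, being native, has $(w',\theta')\ne(w,\theta)$. The $j$-th track of the link matches $\lambda$ exactly when
$$\sigma_{w',\theta'}(j)-\sigma_{w,\theta}(j)=\xi-\xi'.$$
At most $2m/p$ indices $j$ satisfy this, so the load is at most $1+(2m/p)(p/m)=3$. ■

Now fix an $\alpha_0$-safe routing $r$. Choose a track $P$ uniformly, choose one of its pairs uniformly, and sample a path for that pair from $r$. Removing the two leaf edges leaves a simple path $Q$ between the hubs of $P$. We say that $Q$ *deviates* if it uses no gate with the codeword of $P$.

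**LEMMA 13.** *$Q$ deviates with probability at least $1/4$.*

**Proof:** Fix a source hub and a name. The $N$ tracks with this hub and name have different codewords, so they are edge-disjoint. Put $N'=N/(2|X|)$. Call one of these tracks *replaceable* if at least $N'$ of them end at its sink hub. There are $|X|$ sink hubs, so at least half of the tracks are replaceable.

If $P$ is replaceable, then giving volume $N'$ to $P$ alone is a routable demand. By safety, $\Pr[e\in Q\mid P]\le\alpha_0/N'$ for every edge $e$. At most $2|X|\nu$ gates have the codeword of $P$. So $Q$ uses one of them with conditional probability at most $2|X|\nu\alpha_0/N'=1/2$. ■

Define a weight $\omega$ equal to $1$ on links, $1/m$ on wires, $L$ on gates, and $0$ elsewhere. The total weight is
$$LZ+(L-1)Z+2LZ\le4LZ.\tag{5}$$

Suppose $P$ has codeword $b$ and name $v$. A *$v$-link* is a link lying on some track named $v$. A $v$-link with codeword $b'$ in layer $t$ is *foreign* if $b'$ and $b$ differ in column $w(t)$. Let $F$ be the number of foreign links on $Q$.

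**LEMMA 14.** *If $Q$ deviates, then $L\le2F+2\omega(Q)/p$.*

**Proof:** Suppose $Q$ has $A$ links, of which $A_v$ are $v$-links. We first show that
$$L\le A_v+A/p.\tag{6}$$
This is clear if $A\ge pL$, so assume $A<pL$.

Let $j$ be the first index of $v$. Along $P$, the $j$-th block of the position changes by $Lz_v$. Along $Q$ it changes by a sum of $A$ vectors $\pm z_{v'}$, of which exactly $A_v$ have $v'=v$. The two changes agree modulo $M$. Every coordinate of their difference has absolute value at most $A+L<M$, so they agree over the integers. Taking the inner product with $z_v$ gives $LD\le A_vD+AD/p$, which is (6).

Next we bound $A_v$. Cut $Q$ at the hubs it visits, and consider one piece $R$. It consists of two gates and a path between them. That path projects to a non-backtracking walk in the gadget of some codeword $b'\ne b$. Let $T$ be the unique track named $v$ in this gadget, without its gates. It is a path with $2L-1$ edges.

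A *ride* is a maximal run of consecutive edges of the walk that belong to $T$. Because the walk does not backtrack, a ride is a subpath of $T$, and its links lie in consecutive layers. By Lemma 11(i), among any $2K$ or fewer consecutive links of $T$, fewer than $K$ are not foreign. Split the ride into blocks of $2K$ links and a remainder. In each block the foreign links are a majority, so a ride with $F'$ foreign links has at most $2F'+K$ links.

Between two consecutive rides, the walk leaves $T$ and returns without using an edge of $T$. This part of the walk together with $T$ contains a cycle. Otherwise their union would be a tree, in which a non-backtracking walk between two vertices of $T$ stays in $T$. By the girth bound, this part has at least $(m+2)L-2L=mL$ edges, and so has weight at least $L$. The gates of $R$ have total weight $2L$. Hence $R$ contains at most $\omega(R)/L$ rides.

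Summing over the pieces gives
$$A_v\le2F+K\,\omega(Q)/L=2F+\omega(Q)/p.$$
The lemma follows from (6) and $A\le\omega(Q)$. ■

**Proof of Theorem 10:** Part 1 is Lemma 12. For part 2, by (4) it suffices to consider the $\alpha_0$-safe routing $r$ above. Let $\bar C$ be the average of $\mathcal C_{d_\lambda}(r)$ over the $4sL$ labels.

Every $d_\lambda$ gives volume at least $1/m$ to each of the $mZ$ tracks. By (5),
$$Z\,\mathbb E\,\omega(Q)\le\sum_e\omega(e)f_{d_\lambda,r}(e)\le4LZ\,\mathcal C_{d_\lambda}(r).$$
Averaging over $\lambda$ gives
$$\mathbb E\,\omega(Q)\le4L\bar C.\tag{7}$$

Now consider
$$S=\sum_\lambda\ \sum_{e\text{ bears }\lambda}f_{d_\lambda,r}(e).$$
A label occurs in at most $\lceil L/(2K)\rceil\le p$ layers, and on at most $Z/p$ links in each. Thus $S\le4sLZ\bar C$.

On the other hand, the type of $P$ matches every label of a foreign link, and at least $s/4$ of these labels are not native to the codeword of $P$. For each such label $\lambda$, the demand $d_\lambda$ gives $P$ volume at least $p/m$. Thus $S\ge mZ\cdot(p/m)(s/4)\,\mathbb EF$. The two bounds on $S$ yield
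$$\mathbb EF\le16L\bar C/p.\tag{8}$$

Combining Lemmas 13 and 14 with (7) and (8), we get
$$\frac L4\le2\,\mathbb EF+\frac2p\,\mathbb E\,\omega(Q)\le\frac{40L\bar C}p.$$
So $\bar C\ge p/160$. Every demand has optimum 3, and the average cost is therefore at least $p/480$. ■

**Proof of Theorem 1:** The upper bound is Corollary 8 with $\alpha=n^\delta$. For the lower bound, $\Pi\ge1$ suffices when $q<64\log n$. Otherwise apply Theorem 10 with $p=\lfloor q/(32\log n)\rfloor$. ■

The network of Theorem 10 has $O(n)$ edges. A routable demand therefore has total size $O(n)$, and every routing is $O(n)$-safe. The lower bound thus persists until the cap is within a factor $n^{o(1)}$ of being vacuous.

## 6. EXTENSIONS

The price of safety was defined using static routings, but it also governs the online game. The $\alpha$-safe routings form a convex set with a polynomial-time separation oracle [3]. The capped algorithm of [4, Section 5] can therefore be run with the cap $\alpha$, and its average cost approaches that of the best $\alpha$-safe static routing. By Theorem 1, it never pays more than $n^\delta$ on any day, and in the long run it is $O(1+q/\log n)$-competitive with the *unrestricted* static optimum. It needs no advance knowledge of $q$ or of the demands.

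In the range of Theorem 1, neither randomization nor daily changes can improve this order. Suppose an algorithm has expected cost at most $n^\delta$ on every day of every sequence. Cost is convex in the routing, so the algorithm's mean routing, given any history of demands, is $n^\delta$-safe. Draw each day's demand independently and uniformly from the list in Theorem 10. By convexity again, the expected cost of every day is at least $p/480$, while $r^*$ always pays 1.

Finally, the upper bounds do not require demands to repeat exactly. Suppose each day's demand, after scaling, lies between $d_t$ and $(1+\epsilon)d_t$ for one of $q$ fixed vectors $d_t$. Congestion is monotone in the demand, so the bounds of Theorem 7 and Corollary 8 worsen by at most a factor of $1+\epsilon$.

## 7. CONCLUSIONS

A cap of $n^\delta$ on the worst day is compatible with a constant ratio to the best static routing exactly when the number of traffic patterns is $O(\log n)$. Two quantitative questions remain. For $q>(\log n)^{10/9}$, we know only that $\Pi(n,n^\delta,q)$ lies between $\Omega((\log n)^{1/9})$ and $O(\min\{q/\log n,\log n\})$. For subpolynomial caps, we do not know whether the two factors in Corollary 8 must multiply.

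## APPENDIX

**Proof of Lemma 11:**

(i) Take the $N$ polynomials of degree less than $K$ over the field with $2^a$ elements, and evaluate them at $2K\le2^a$ distinct points. Two such polynomials agree at fewer than $K$ points. Encode each value as a column, using a binary code of length $s=8a$, distance at least $s/4$, and size $2^a$. Such a code exists by the Gilbert–Varshamov bound, since $8(1-H(1/4))>1$ for the binary entropy $H$.

(ii) Choose the functions independently and uniformly. By the Chernoff bound, a given difference takes a given value more than $2m/p$ times with probability at most $e^{-m/(3p)}\le1/(16pK^2)$. There are at most $8pK^2$ such events.

(iii) We follow Margulis [13]. By Sanov's theorem, the matrices
$$U=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. The conjugates $U_i=W^iUW^{-i}$, for $1\le i\le2(m+1)$, therefore freely generate a subgroup. A nonempty reduced word of length at most $(m+2)L$ in the $U_i^{\pm1}$ is a nonidentity integer matrix whose entries have absolute value at most $m^{O(mL)}$. Choose a prime $\pi\le m^{O(mL)}$ exceeding all these absolute values by more than 1. Then no such word is the identity in $\Gamma=SL_2(\mathbb F_\pi)$. Put $h=|\Gamma|\le\pi^3$.

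Given the multigraph, color its edges properly with $2(m+1)$ colors and orient them arbitrarily. Lift an edge $xy$ of color $i$ to the edges joining $(x,g)$ to $(y,gU_i)$, for $g\in\Gamma$. Consecutive edges of a cycle in this cover have different colors. The cycle therefore spells a nonempty reduced word equal to the identity in $\Gamma$, so its length exceeds $(m+2)L$.

(iv) Choose the vectors independently and uniformly. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-D/(2p^2)}\le1/(2\nu^2)$. A union bound over the pairs completes the proof. ■
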